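# CONDITIONAL *U*-STATISTICS: ASYMPTOTIC NORMALITY WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Stute's central limit theorem for conditional $U$-statistics of degree $k$ is shown to hold at almost every point, without continuity assumptions, when the $U$ kernel has a moment of order $4/3$ and its first-order projections have second moments. The smoothing kernel is bounded and compactly supported. If it is also quasiconcave and positive near zero, the regressors need no density. Next we consider points with only $s<k$ distinct coordinates in $\mathbb R^d$, nonnegative smoothing kernels with bandwidth $a_n$, and $U$ kernels in $L^p$, $p\ge2$. Normality at almost every nondegenerate point of this kind is guaranteed if and only if $(na_n^d)^{p/2-1}a_n^{d(k-s)}$ stays away from zero, and we find the worst-case Berry–Esseen rate. Finally, we characterize the bounded symmetric $U$ kernels of degree two for which Stute's limit, with his variance formula, is always valid almost everywhere on the diagonal.

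*AMS subject classifications.* 60F05, 62G08, 62G20.

*Key words and phrases.* Conditional $U$-statistics, distribution-free limit theorems, Berry–Esseen bounds, virtual continuity.

**1. Introduction.** This paper asks which assumptions are really needed for a conditional $U$-statistic to be asymptotically normal.

Let $Z_i=(X_i,Y_i)$ be independent copies of $Z=(X,Y)\in\mathbb R^d\times\mathbb R^q$. Write $\mu$ for the law of $X$, and fix a version $P_x$ of the law of $Y$ given $X=x$. For $\mathbf x=(x_1,\dots,x_k)$ put $P_{\mathbf x}=P_{x_1}\otimes\cdots\otimes P_{x_k}$. Let $h$ be a Borel function with $h(Y_1,\dots,Y_k)$ integrable. Stute (1991) proposed to estimate $m(\mathbf x)=\int h\,dP_{\mathbf x}$ by

$$u_n=u_n(\mathbf x)=\frac{\sum_\beta h(Y_{\beta_1},\dots,Y_{\beta_k})\prod_{j}K[(x_j-X_{\beta_j})/a_n]}{\sum_\beta\prod_{j}K[(x_j-X_{\beta_j})/a_n]}.$$

The sums run over the $k$-tuples of distinct indices in $\{1,\dots,n\}$, and a ratio with denominator zero is set to zero. We always assume that

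$$a_n\to0\quad\text{and}\quad na_n^d\to\infty .$$

Let $\theta_n$ be the expected numerator divided by the expected denominator. Stute's Theorem 1 gives, for $d=1$, a normal limit for $(na_n)^{1/2}(u_n-\theta_n)$ with an explicit variance. It requires a positive continuous density, continuity of $m$ and of certain conditional second moments, and local bounds on conditional second and third moments.

The limit theory was developed further by Prakasa Rao and Sen (1995), extended to dependent data by Harel and Puri (1996), and applied to conditional Kendall's tau by Derumigny and Fermanian (2019). As far as we know, all such results retain continuity assumptions. The closest work on general regressors is Schafgans and Zinde-Walsh (2026), who dispense with a density when $k=1$. They assume a Hölder continuous $m$, a continuous conditional variance and more than two moments. For kernels such as Epanechnikov's they also need a doubling condition on $\mu$. (They allow mixing data and metric-space regressors, which we do not.) Consistency of kernel regression, in contrast, has long been known at almost every point without such conditions; see Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984).

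In Section 2 we obtain Stute's conclusion, and a consistent variance estimate, at $\mu^k$-almost every point. We assume only that $\mathbb E|h|^{4/3}<\infty$ and that the first-order projections of $h$ are square-integrable (Theorem 1). These moment conditions are familiar from ordinary $U$-statistics; cf. Koroljuk and Borovskich (1994).

Many applications concern points with repeated coordinates, and these usually form a $\mu^k$-null set. In Section 3 we bound the error of the normal approximation at almost every nondegenerate point with a given pattern of repetitions, for $h\in L^p$, $p\ge2$ (Theorem 2). When repetitions occur, moments must be balanced against the bandwidth. For $K\ge0$, both this balance and the rate are best possible (Theorem 3).

On the diagonal Stute's variance formula can be wrong even for bounded $h$. Section 4 gives conditions on $h$ under which it is right (Theorem 4), and a necessary and sufficient condition for bounded symmetric $h$ of degree two (Theorem 5). Section 5 contains examples.

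We take $K$ bounded, Borel and zero outside the unit ball, with $\int K=1$. Throughout, one of the following is assumed.

(K1) $\mu$ is arbitrary, and $cH\le K\le H$ for some $c>0$. Here $H\ge0$ is bounded and Borel, has convex level sets $\{H>t\}$, and is bounded away from zero on a ball $B(0,r)$.

(K2) $\mu$ has a density $f$. Then $K$ may be signed, and we put $r=1$.

Condition (K1) covers the window, triangular and Epanechnikov kernels, in radial or product form.

Our main outside tools are Morse's (1947) differentiation theorem, an inequality of Chen and Shao (2007), and Kellerer's (1984) duality theorem. They are stated in the Appendix. The condition in Theorem 5 is a form of the virtual continuity of Vershik, Zatitskiy and Petrov (2014).

**2. Asymptotic normality.** Put $K_j(z)=K[(x_j-z)/a_n]$, $w_j=K_j/\mathbb EK_j(X)$ and

$$v_{nj}=n^{-1}\mathbb Ew_j^2(X),\qquad v_n=\max_jv_{nj},\qquad N_n=n\min_j\mathbb EK_j^2(X).$$

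For a $U$ kernel $g$ let

$$U_n(g)=\frac{(n-k)!}{n!}\sum_\beta g(Y_{\beta_1},\dots,Y_{\beta_k})\prod_jw_j(X_{\beta_j}).$$

Then $\mathbb EU_n(1)=1$, $\theta_n=\mathbb EU_n(h)$ and $u_n-\theta_n=U_n(h-\theta_n)/U_n(1)$ whenever $U_n(1)\ne0$.

The projection $g_j(\mathbf x,y)$ is obtained by setting the $j$th argument of $g$ equal to $y$ and integrating the others with respect to $P_{x_l}$, $l\ne j$. Stute's variance formula, written without reference to a density, is

$$\rho_n^2=\sum_{j,l}1_{\{x_j=x_l\}}\,v_{nj}\Big[\int h_j(\mathbf x,y)h_l(\mathbf x,y)P_{x_j}(dy)-m^2(\mathbf x)\Big].\tag{2.1}$$

We say that *(N) holds at* $\mathbf x$ if these quantities are finite, $\theta_n\to m(\mathbf x)$, and the Lévy distance between the law of $v_n^{-1/2}(u_n-\theta_n)$ and $\mathcal N(0,\rho_n^2/v_n)$ tends to zero.

Under (K1), call $x\in\mathbb R^d$ *admissible* if $\liminf_{t\to0}t^{-d}\mu(B(x,t))>0$. Under (K2), require that $x$ be an ordinary Lebesgue point of $f$ with $f(x)>0$. In both cases $\mu$-almost every $x$ is admissible. From now on all coordinates of $\mathbf x$ are admissible, and estimates are meant for large $n$. In Lemmas 2.1 and 2.2 the constants $C$ depend neither on $n$ nor on $g$.

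A *window* at $x$ is a convex Borel set $S$ with $B(x,ra_n)\subset S\subset B(x,a_n)$. For a function $G$ of $Z_1,\dots,Z_k$ define

$$\|G\|_{p,n}^p=\sup\mathbb E\big[|G|^p\mid X_1\in S_1,\dots,X_k\in S_k\big],$$

the supremum being over windows $S_j$ at $x_j$. We apply this to $g=g(Y_1,\dots,Y_k)$ and to $g_j=g_j(\mathbf X,Y_j)=\mathbb E[g\mid\mathbf X,Y_j]$, where $\mathbf X=(X_1,\dots,X_k)$. By Jensen's inequality, $\|g_j\|_{p,n}\le\|g\|_{p,n}$.

LEMMA 2.1. *We have*

$$\mathbb E|w_j|\le C,\qquad N_n\ge na_n^d/C,\qquad v_n\le C/N_n,\qquad\sup|w_j|\le Cn(v_n/N_n)^{1/2}.$$

*For $1\le e\le2$, the measure $|w_j|^e\,d\mu/\mathbb E|w_j|^e$ is at most $C$ times a mixture of the laws $\mu(\cdot\mid S)$, with $S$ a window at $x_j$.*

PROOF. Under (K1), truncate $H$ at its infimum over $B(0,r)$. The result is still comparable to $K$, and every nonempty level set of $H^e[(x_j-\cdot)/a_n]$ is now a window. Integration over the levels gives the last assertion. Under (K2), that assertion holds because $\mathbb EK_j$, $\mathbb E|K_j|^e$ and $\mu(B(x_j,a_n))$ are all of exact order $a_n^d$.

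In both cases

$$a_n^d\le C\,\mathbb EK_j^2,\qquad\mathbb EK_j^2\le C\,\mathbb E|K_j|,\qquad\mathbb E|K_j|\le C\,\mathbb EK_j.$$

The four inequalities follow, since $v_{nj}=\mathbb EK_j^2/[n(\mathbb EK_j)^2]$. □

Set $\psi=g(Y_1,\dots,Y_k)\prod_jw_j(X_j)$ and $\xi_n(g;z)=\sum_j\mathbb E[\psi\mid Z_j=z]$. Let $U_{ni}(g)$ be the part of the sum $U_n(g)$ coming from those $\beta$ which contain $i$. We need two remainders:

$$R_n(g)=U_n(g)-\mathbb E\psi-\frac1n\sum_{i=1}^n[\xi_n(g;Z_i)-k\mathbb E\psi],$$

$$R_n^*(g)=\Big(\sum_{i=1}^n\big[U_{ni}(g)-n^{-1}\xi_n(g;Z_i)\big]^2\Big)^{1/2}.$$

LEMMA 2.2. *For $1\le p\le2$,*

$$\|R_n(g)\|_p+\|R_n^*(g)\|_p\le Cv_n^{2-2/p}\|g\|_{p,n}.\tag{2.2}$$

*For $p\ge2$,*

$$n\,\mathbb E\bigg|\frac{\xi_n(g;Z)}{n v_n^{1/2}}\bigg|^p\le CN_n^{1-p/2}\sum_j\|g_j\|_{p,n}^p.\tag{2.3}$$

PROOF. Let $\psi_A=\mathbb E[\psi\mid Z_j,\,j\in A]$ and $1\le p\le2$. Apply Jensen's inequality with the weights $|w_l|$, $l\notin A$, and then Lemma 2.1:

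$$\mathbb E|\psi_A|^p\le C\,\mathbb E\Big[|g|^p\prod_{j\in A}|w_j|^p\prod_{l\notin A}|w_l|\Big]\le C\|g\|_{p,n}^p\prod_{j\in A}\mathbb E|w_j|^p.$$

By Hölder's inequality, $\mathbb E|w_j|^p\le C(nv_n)^{p-1}$. Since $v_n\to0$,

$$\sum_{|A|\ge2}n^{(1-p)|A|}\,\mathbb E|\psi_A|^p\le Cv_n^{2(p-1)}\|g\|_{p,n}^p.$$

By (A1), this bounds $\mathbb E|R_n(g)|^p$.

Given $Z_i$, the variable $nU_{ni}(g)$ is a sum of $k$ $U$-statistics of degree $k-1$, with total mean $\xi_n(g;Z_i)$. Hence (A1), applied conditionally, gives

$$\mathbb E|nU_{ni}(g)-\xi_n(g;Z_i)|^p\le C\sum_{|A|\ge2}n^{(1-p)(|A|-1)}\,\mathbb E|\psi_A|^p.$$

Divide by $n^p$, sum over $i$, and bound the $\ell^2$ norm by the $\ell^p$ norm. This proves (2.2).

For (2.3), note that $\psi_{\{j\}}=w_j\,\mathbb E[g_j\prod_{l\ne j}w_l\mid Z_j]$. As above,

$$\mathbb E|\psi_{\{j\}}|^p\le C\sup|w_j|^{p-2}\,nv_n\,\|g_j\|_{p,n}^p.$$

Now insert the bound on $\sup|w_j|$. □

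Write $\xi_n=\xi_n(h-\theta_n;\cdot)$, which has mean zero, and put

$$\sigma_n^2=n^{-1}\mathbb E\xi_n^2(Z),\qquad\hat\sigma_n^2=U_n(1)^{-2}\sum_{i=1}^nU_{ni}(h-u_n)^2.$$

The factors $\mathbb EK_j$ cancel in $\hat\sigma_n$, so it can be computed from the data. It is a weighted form of Sen's (1960) variance estimate. We call $\mathbf x$ *nondegenerate* if $\liminf\sigma_n^2/v_n>0$.

Let $\ell(y)=\min(y^2,|y|^3)$, and note that $\ell(y+y')\le8\ell(y)+8\ell(y')$.

LEMMA 2.3. *Let $s_n>0$ satisfy $v_n+\sigma_n^2=O(s_n^2)$. Suppose that*

$$n\mathbb E\,\ell\big(\xi_n(Z)/(ns_n)\big)\to0,\qquad|R_n(h-\theta_n)|+R_n^*(h-\theta_n)=o_P(s_n).\tag{2.4}$$

*Then the Lévy distance between the law of $(u_n-\theta_n)/s_n$ and $\mathcal N(0,\sigma_n^2/s_n^2)$ tends to zero, and $\hat\sigma_n=\sigma_n+o_P(s_n)$. For bounded $h$, the assumptions hold with $s_n^2=v_n$.*

PROOF. By Lemma 2.2, $\mathbb E[U_n(1)-1]^2=O(v_n)$ and $\sum_iU_{ni}(1)^2=O_P(v_n)$. The first part of (2.4) is Lindeberg's condition. It gives the first assertion, along subsequences on which $\sigma_n/s_n$ converges. It also gives $n^{-2}\sum_i\xi_n^2(Z_i)=\sigma_n^2+o_P(s_n^2)$. By the triangle inequality,

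$$\Big||U_n(1)|\hat\sigma_n-\Big(n^{-2}\sum_i\xi_n^2(Z_i)\Big)^{1/2}\Big|\le R_n^*(h-\theta_n)+|u_n-\theta_n|\Big(\sum_iU_{ni}(1)^2\Big)^{1/2},$$

and the right side is $o_P(s_n)$. For bounded $h$, use (2.2) with $p=2$ and (2.3) with $p=2,3$. □

To identify the variance, we approximate $h$ by kernels of finite rank. Let $\mathcal F$ consist of the constant 1 and a countable uniformly dense subset of $C_c(\mathbb R^q)$. Let $\mathcal G$ be the set of rational linear combinations of products $\varphi_1(y_1)\cdots\varphi_k(y_k)$ with $\varphi_j\in\mathcal F$. This one countable set is dense in $L^2(P)$ for every probability measure $P$ on $\mathbb R^{qk}$.

Let $\mathcal X$ be the set of admissible points which are $\mu$-Lebesgue points, in the sense of (A2), of all the functions $z\mapsto\int\varphi\varphi'\,dP_z$ with $\varphi,\varphi'\in\mathcal F$. Then $\mu(\mathcal X)=1$. Finally, put

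$$\langle g\rangle_n=\|g\|_{4/3,n}+\sum_j\|g_j\|_{2,n},\qquad\langle g\rangle_{\mathbf x}=\|g\|_{L^{4/3}(P_{\mathbf x})}+\sum_j\|g_j(\mathbf x,\cdot)\|_{L^2(P_{x_j})}.$$

LEMMA 2.4. *Let $\mathbf x\in\mathcal X^k$, and suppose that*

$$\inf_{g\in\mathcal G}\Big[\langle h-g\rangle_{\mathbf x}+\limsup_n\,\langle h-g\rangle_n\Big]=0.\tag{2.5}$$

*Then* (N) *holds at $\mathbf x$, and*

$$\sigma_n^2=\rho_n^2+o(v_n),\qquad\hat\sigma_n^2=\rho_n^2+o_P(v_n).\tag{2.6}$$

PROOF. By Lemma 2.1 and the definition of $\mathcal X$, for $\varphi,\varphi'\in\mathcal F$,

$$\mathbb E[w_j(X)\varphi(Y)]\to\int\varphi\,dP_{x_j},\qquad\frac{\mathbb E[w_j^2(X)\varphi(Y)\varphi'(Y)]}{\mathbb Ew_j^2(X)}\to\int\varphi\varphi'\,dP_{x_j}.$$

Suppose first that $h\in\mathcal G$. The first limit gives $\theta_n\to m(\mathbf x)$ and, uniformly in $(z,y)$,

$$\xi_n(z,y)=\sum_jw_j(z)\,[h_j(\mathbf x,y)-m(\mathbf x)+o(1)].$$

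If $x_j\ne x_l$, then $w_jw_l=0$ eventually. The second limit therefore gives $\sigma_n^2=\rho_n^2+o(v_n)$.

In general, $\theta_n$, $m$ and $\xi_n$ are linear in $h$, while $\sigma_n$ and $\rho_n$ are seminorms in $h$. By Lemma 2.1, (2.3) and (2.1),

$$|\theta_n|+v_n^{-1/2}\sigma_n\le C\langle h\rangle_n,\qquad|m(\mathbf x)|+v_n^{-1/2}\rho_n\le C\langle h\rangle_{\mathbf x}.$$

Choose $g\in\mathcal G$ making the bracket in (2.5) smaller than $\varepsilon$, and apply these bounds to $h-g$. As $\varepsilon$ is arbitrary, both conclusions of the first paragraph extend to $h$.

Now verify (2.4), with $s_n^2=v_n$, by writing $h=g+(h-g)$. The bounded kernel $g$ is covered by Lemma 2.3. Since $\ell(y)\le y^2$, the kernel $h-g$ adds at most $C\varepsilon^2$ to the Lindeberg term. By (2.2) with $p=4/3$, its remainders have $L^{4/3}$ norm at most $C\varepsilon v_n^{1/2}$. So (2.4) holds, and Lemma 2.3 finishes the proof. □

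THEOREM 1. *Assume that*

$$\mathbb E|h(Y_1,\dots,Y_k)|^{4/3}<\infty\quad\text{and}\quad\mathbb Eh_j^2(\mathbf X,Y_j)<\infty,\quad1\le j\le k,$$

*as is the case when $\mathbb Eh^2<\infty$. Then* (N) *and* (2.6) *hold at $\mu^k$-almost every $\mathbf x$. At almost every nondegenerate $\mathbf x$,*

$$(u_n-\theta_n)/\hat\sigma_n\to\mathcal N(0,1)\quad\text{in distribution}.$$

*If $\mu$ has a density $f$, then at almost every $\mathbf x$,*

$$(na_n^d)^{1/2}(u_n-\theta_n)\to\mathcal N(0,\rho^2)\quad\text{in distribution},$$

*where $\rho^2$ is* (2.1) *with $v_{nj}$ replaced by $\int K^2/f(x_j)$.*

PROOF. A product of windows is convex and lies between the balls about $\mathbf x$ of radii $ra_n$ and $\sqrt k\,a_n$. Apply (A2), with the measure $\mu^k$, to the integrable functions

$$\mathbf z\mapsto\int|h-g|^{4/3}dP_{\mathbf z},\qquad\mathbf z\mapsto\int(h_j-g_j)^2(\mathbf z,y)P_{z_j}(dy).$$

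For almost every $\mathbf x$ we get $\langle h-g\rangle_n\to\langle h-g\rangle_{\mathbf x}<\infty$, simultaneously for all $g\in\mathcal G$.

Fix such an $\mathbf x\in\mathcal X^k$. Let $\Pi g=\sum_jg_j(\mathbf x,y_j)-(k-1)\int g\,dP_{\mathbf x}$ and $h^M=h1_{\{|h|\le M\}}$. The kernel $\tilde h=h^M+\Pi(h-h^M)$ belongs to $L^2(P_{\mathbf x})$. The difference $h-\tilde h$ has zero projections at $\mathbf x$, and it tends to zero in $L^{4/3}(P_{\mathbf x})$ as $M\to\infty$. In turn, $\tilde h$ can be approximated from $\mathcal G$ in the $L^2(P_{\mathbf x})$ norm, which dominates $\langle\cdot\rangle_{\mathbf x}/(k+1)$. Thus (2.5) holds and Lemma 2.4 applies.

With a density, $na_n^dv_{nj}\to\int K^2/f(x_j)$ almost everywhere. This gives the last statement. □

REMARK 2.1. Under (2.6), a point with distinct coordinates is nondegenerate if every $h_j(\mathbf x,\cdot)$ has positive variance under $P_{x_j}$. Under (K2), one such $j$ is enough. The centering $\theta_n$ is that of Stute's Theorem 1. If $m$ is Hölder continuous of order $\alpha$ at $\mathbf x$, then $\theta_n-m(\mathbf x)=O(a_n^\alpha)$, so $m(\mathbf x)$ may be used instead when $a_n^{2\alpha}=o(v_n)$.

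REMARK 2.2. Neither exponent in Theorem 1 can be lowered. Take a window kernel, uniform $X$, and an independent symmetric $\alpha$-stable $Y$ with $1<\alpha<2$. For $h(y)=y$, the statistic $u_n$ is of exact order $(na_n^d)^{1/\alpha-1}$. For $h=y_1y_2$ the projections vanish, and at $x_1\ne x_2$ the exact order is $(na_n^d)^{2/\alpha-2}$. The first order always exceeds $(na_n^d)^{-1/2}$, and the second does so when $\alpha<4/3$.

**3. Rates of convergence and repeated coordinates.** In this section $\mathbb Eh^2<\infty$. With $\Phi$ the standard normal distribution function, set

$$D_n=\sup_t\big|\mathbb P(u_n-\theta_n\le t\sigma_n)-\Phi(t)\big|,\qquad\eta_n=\frac{\xi_n}{n\sigma_n},\qquad L_n=n\mathbb E\,\ell(\eta_n(Z)).$$

LEMMA 3.1. *At every admissible nondegenerate point,*

$$D_n=O\big(L_n+N_n^{-1/2}(1+\|h\|_{2,n})\big).$$

PROOF. Put $\zeta_n(z,y)=n^{-1}\sum_j[w_j(z)-1]$. Then $n\mathbb E\zeta_n^2\le k^2v_n$, and $n\mathbb E|\zeta_n|^3\le Cv_n^{3/2}N_n^{-1/2}$ by (2.3).

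The event $U_n(1)\le0$ has probability $O(v_n)$. Outside it, $u_n-\theta_n\le t\sigma_n$ is equivalent to

$$\sum_i(\eta_n-t\zeta_n)(Z_i)+\Delta_t\le t,\qquad\Delta_t=\sigma_n^{-1}R_n(h-\theta_n)-tR_n(1).$$

Let $|t|\le t_n=(2kv_n^{1/2})^{-1}$. The standard deviation $b_t$ of the sum satisfies $|b_t-1|\le k|t|v_n^{1/2}\le1/2$. Moreover, by (2.2), nondegeneracy and $|\theta_n|\le C\|h\|_{2,n}$,

$$\|\Delta_t\|_2\le Cv_n^{1/2}(1+\|h\|_{2,n}).$$

We also have

$$n\mathbb E\,\ell\big((\eta_n-t\zeta_n)/b_t\big)\le C(L_n+N_n^{-1/2}).$$

Hence (A3) gives the required bound, uniformly for $|t|\le t_n$, with $\Phi(t/b_t)$ in place of $\Phi(t)$. But

$$|\Phi(t/b_t)-\Phi(t)|\le Ct^2e^{-2t^2/9}v_n^{1/2}\le CN_n^{-1/2}.$$

For $|t|>t_n$, use monotonicity of distribution functions and $1-\Phi(t_n)\le1/t_n$. □

REMARK 3.1. Under the hypotheses of Stute's Theorem 1, $\|h\|_{2,n}=O(1)$, and his calculations give $na_n\sigma_n^2\to\rho^2$ and $\mathbb E|\xi_n|^3=O(a_n^{-2})$. If $\rho>0$, Lemma 3.1 thus yields his theorem at the prescribed point, together with the rate $D_n=O((na_n)^{-1/2})$.

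A *pattern* is a map $\tau$ from $\{1,\dots,k\}$ onto $\{1,\dots,s\}$. The points of pattern $\tau$ are $\mathbf x=(t_{\tau(1)},\dots,t_{\tau(k)})$, and "almost every" refers to the measure $\mu^s$ on $\mathbf t=(t_1,\dots,t_s)$. Thus $s=k$ is the setting of Theorem 1, and $s=1$ is the main diagonal. Write

$$|\mathbf z|_\tau=\max\{|z_j-z_l|:\tau(j)=\tau(l)\}.$$

LEMMA 3.2. *Let $\mathbb E|h|^p<\infty$. At almost every point of pattern $\tau$ we have $\|h\|_{p,n}^p=O(a_n^{-d(k-s)})$. If $s<k$, then $O$ may be replaced by $o$.*

PROOF. For $s=k$ use (A2). Otherwise relabel the arguments so that $\tau(j)=j$ for $j\le s$. For rational $\varepsilon>0$ define

$$G_\varepsilon(z_1,\dots,z_s)=\int1_{\{|\mathbf z|_\tau\le\varepsilon\}}\Big(\int|h|^p\,dP_{\mathbf z}\Big)\mu(dz_{s+1})\cdots\mu(dz_k).$$

This function is $\mu^s$-integrable. On a product of windows, $|\mathbf z|_\tau\le2a_n$. So (A2) gives, for almost every $\mathbf t$ and all rational $\varepsilon$,

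$$\limsup_na_n^{d(k-s)}\|h\|_{p,n}^p\le G_\varepsilon(\mathbf t)\prod_{l>s}\limsup_n\frac{a_n^d}{\mu(B(x_l,ra_n))},$$

and all factors on the right are finite. If $x_k$ is an atom of $\mu$, the last factor is zero. If not, $G_\varepsilon(\mathbf t)\to0$ as $\varepsilon\to0$, by dominated convergence. □

For $p\ge2$ define

$$\delta_n=(na_n^d)^{1-p/2}\,a_n^{-d(k-s)},\qquad\kappa=\begin{cases}1,&2\le p\le3,\\1/(p-2),&p>3.\end{cases}$$

THEOREM 2. *Let $\mathbb E|h|^p<\infty$ for some $p\ge2$. At almost every nondegenerate point of pattern $\tau$,*

$$D_n=O(\delta_n^\kappa)\quad\text{if }s=k,\qquad D_n=o(\delta_n^\kappa)\quad\text{if }s<k.$$

*If $(\delta_n)$ is bounded, then at almost every such point both $(u_n-\theta_n)/\sigma_n$ and $(u_n-\theta_n)/\hat\sigma_n$ converge in distribution to $\mathcal N(0,1)$.*

PROOF. By (2.3), Lemma 3.2 and nondegeneracy, $n\mathbb E|\eta_n|^p=O(\delta_n)$. Next,

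$$L_n\le(n\mathbb E|\eta_n|^p)^\kappa.$$

For $p\le3$ this follows from $\ell(y)\le|y|^p$. For $p>3$, use $\ell(y)\le|y|^3$ and Jensen's inequality under the probability measure $n\eta_n^2\,d\mathbb P$.

Since $\kappa(p-2)\le1$ and $\kappa\ge1/p$, we also have

$$N_n^{-1/2}(1+\|h\|_{2,n})=O\big((na_n^d)^{-1/2}a_n^{-d(k-s)/p}\big)=O(\delta_n^\kappa).$$

For $s<k$, Lemma 3.2 turns both bounds into $o(\delta_n^\kappa)$. Lemma 3.1 now gives the rates.

If $s<k$ and $\delta_n$ is bounded, these bounds and (2.2) verify (2.4) with $s_n=\sigma_n$. For $s=k$, the last assertion follows from Theorem 1. □

Taking $\gamma_n=1$ in the next theorem shows that boundedness of $\delta_n$ is necessary. Other choices show that, when $\delta_n$ is bounded, no fixed rate faster than $\delta_n^\kappa$ is valid. The proof bounds the error from below through the characteristic function, a classical device for independent sums; cf. Hall and Barbour (1984).

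THEOREM 3. *Let $K\ge0$, $p\ge2$, and let $\tau$ be a pattern with $s<k$. Let $0<\gamma_n\le1$ satisfy $\liminf\gamma_n\delta_n^{-\kappa}=0$. There are $(X,Y)$ and $h$, with $X$ uniform on $[0,1]^d$, $\mathbb E|h|^p<\infty$ and $m\equiv0$, such that every point of pattern $\tau$ with coordinates in $(0,1)^d$ is nondegenerate and satisfies*

$$\limsup_nD_n/\gamma_n>0.$$

*If $(\delta_n)$ is unbounded, the example can be chosen so that at none of these points does any nonrandom centering and scaling of $u_n$ converge to $\mathcal N(0,1)$.*

PROOF. Write $M_n=na_n^d$. Since $s<k$, we have $\delta_n^\kappa M_n^{1/2}\to\infty$. Replace $\gamma_n$ by its maximum with $\min\{1,(\delta_n^\kappa M_n^{-1/2})^{1/2}\}$. This preserves the hypothesis and ensures that $\gamma_nM_n^{1/2}\to\infty$.

Let $Y=(X,\epsilon,V)$, where $\epsilon$ is a symmetric random sign, $V$ is uniform on $[0,1]$, and the three components are independent. Put $b_n=1$ if $p\le3$ and $b_n=\gamma_n$ if $p>3$. Set

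$$\pi_n=\frac{\gamma_n}{b_n^3M_n},\qquad\phi_n(V)=b_nM_n^{1/2}\big(1_{\{V\le\pi_n\}}-\pi_n\big).$$

Then $\pi_n\to0$, and for large $n$ we have $\mathbb E\phi_n=0$ and

$$\mathbb E\phi_n^2\le1,\qquad\mathbb E\phi_n^3\sim\mathbb E|\phi_n|^3\sim\gamma_nM_n^{1/2},\qquad\mathbb E|\phi_n|^p\le\gamma_n^{1/\kappa}M_n^{p/2-1}.$$

Choose large $n_1<n_2<\cdots$ such that $a_{n_i}$ decreases, $\sum_i\gamma_{n_i}^{1/\kappa}/\delta_{n_i}<\infty$ and $a_{n_{i+1}}^d\le n_i^{-3}$. Define

$$h(Y_1,\dots,Y_k)=\epsilon_1+\sum_i\phi_{n_i}(V_1)\,1\{2a_{n_{i+1}}<|\mathbf X|_\tau\le2a_{n_i}\}.$$

The events in the sum are disjoint, and the $i$th has probability at most $Ca_{n_i}^{d(k-s)}$. Hence $\mathbb E|h|^p<\infty$. Clearly $m\equiv0$ and $\theta_n=0$.

Fix an interior point of pattern $\tau$. Only the first projection of $h$ is nonzero, and $\xi_n$ is $w_1(X)\epsilon$ plus a function of $(X,V)$. So $\sigma_n^2\ge v_{n1}=v_n$, and the point is nondegenerate.

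From now on $n=n_i$. Outside an event of probability $O(1/n)$, no two of $X_1,\dots,X_n$ are within $2a_{n_{i+1}}$ of each other. Also $|\cdot|_\tau\le2a_n$ for every tuple with nonzero weight. Outside that event, therefore, $u_n=U_n(g)/U_n(1)$ with $g=\epsilon_1+\phi_n(V_1)$, and $\|g\|_{2,n}\le\sqrt2$. We have $M_n^{1/2}U_n(g)=W+M_n^{1/2}R_n(g)$, where $W$ is the sum of $n$ independent copies of

$$\eta=M_n^{-1/2}K_1(X)[\epsilon+\phi_n(V)].$$

These variables satisfy

$$|\eta|\le C,\qquad n\mathbb E\eta^2\le C,\qquad n\mathbb E\eta^3\sim\gamma_n\int K^3,\qquad n\mathbb E|\eta|^3\le C\gamma_n.$$

By Lemma 2.2, both $M_n^{1/2}R_n(g)$ and $U_n(1)-1$ have $L^2$ norm $O(M_n^{-1/2})$. Discarding the event $|U_n(1)-1|>1/2$ and using the Cauchy–Schwarz inequality, we get

$$\mathbb E\min\big(1,|M_n^{1/2}u_n-W|\big)=O(M_n^{-1/2})=o(\gamma_n).\tag{3.1}$$

For $0<t\le1$,

$$\mathbb Ee^{\mathrm itW}=\exp\{n\mathbb E(e^{\mathrm it\eta}-1)\}+O(1/n).$$

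The exponent has bounded real part. Its imaginary part is $-t^3n\mathbb E\eta^3/6+O(t^5\gamma_n)$, and $\int K^3>0$. So there are $t_0,c>0$ such that $\mathbb E\sin(tW)\le-c\gamma_n$ for $t_0/2\le t\le t_0$ and large $i$.

Take a smooth probability density $\chi$ supported in this interval, and put $\varphi(y)=\int\sin(ty)\chi(t)\,dt$. This is an odd Schwartz function. By (3.1),

$$|\mathbb E\varphi(M_n^{1/2}u_n)|\ge c\gamma_n/2.$$

On the other hand, $\varphi$ has mean zero under every centered normal law. Integration by parts bounds the left side by $D_n\int|\varphi'|$. This proves the first assertion.

If $\delta_n$ is unbounded, take $\gamma_n=1$. The fourth moments of $W$ are bounded. By (3.1), a subsequence of $M_n^{1/2}u_n$ therefore converges to a law with mean zero and third moment $\int K^3>0$. Such a law is neither degenerate nor normal. The convergence of types theorem gives the second assertion. □

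**4. The variance on the diagonal.** Theorem 2 does not say that $\sigma_n$ is close to $\rho_n$. We now show that this can be secured by conditions on $h$ and a moment of $Y$, with no continuity of $x\mapsto P_x$.

Say that $h$ has the *product Lusin property* if, for every probability measure $\nu$ on $\mathbb R^q$ and every $\varepsilon>0$, there is a compact set $A$ with $\nu(A)>1-\varepsilon$ such that the restriction of $h$ to $A^k$ is continuous. This is the proper virtual continuity of Vershik, Zatitskiy and Petrov (2014), required for every $\nu$. Continuous functions have it, and so do finite sums of products of Borel functions of one variable.

THEOREM 4. *Let $|h(y_1,\dots,y_k)|\le\prod_jF(y_j)$, where $F\ge1$ and $\mathbb EF^2(Y)<\infty$. There is a set $\mathcal X'$ with $\mu(\mathcal X')=1$ such that* (N) *and* (2.6) *hold at $\mathbf x\in(\mathcal X')^k$ whenever*

(i) *$h$ has the product Lusin property, or*

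(ii) *$h$ is continuous at $P_{\mathbf x}$-almost every point.*

PROOF. Choose increasing compact sets $A_i$ with $\mathbb P(Y\in A_i)\to1$, on each of which $F$ is bounded. In case (i), arrange also that $h$ is continuous on $A_i^k$. (Choose sets whose complements have summable probabilities, and intersect them from the $i$th on.) Let $\mathcal X'$ consist of those $x\in\mathcal X$ with $P_x(\bigcup_iA_i)=1$ which are $\mu$-Lebesgue points of $z\mapsto\int F^2dP_z$ and of every $z\mapsto\int_{A_i^c}F^2dP_z$.

Take any sequences of windows $S_{nj}$ at $x_j$, and let $Q_{nj}$ be the law of $Y$ given $X\in S_{nj}$. Since $x_j\in\mathcal X$, the product $Q_n=\bigotimes_jQ_{nj}$ converges weakly to $P_{\mathbf x}$.

For $g\in\mathcal G$, the function $(h-g)^21_{A_i^k}$ is bounded, and it is upper semicontinuous at $P_{\mathbf x}$-almost every point. Also $(h-g)^2\le C\prod_jF^2(y_j)$. By the portmanteau theorem,

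$$\limsup_n\int(h-g)^2dQ_n\le\int(h-g)^2dP_{\mathbf x}+C\sum_j\int_{A_i^c}F^2dP_{x_j},$$

with $C$ independent of $i$. Letting $i\to\infty$ gives $\limsup_n\|h-g\|_{2,n}\le\|h-g\|_{L^2(P_{\mathbf x})}$. As $\mathcal G$ is dense in $L^2(P_{\mathbf x})$, (2.5) follows. □

For degree two, condition (i) cannot be weakened. We do not claim a converse for $k\ge3$.

THEOREM 5. *Let $k=2$, and let $h$ be bounded, symmetric and Borel. Fix $K$ and $(a_n)$. The following are equivalent.*

(a) *$h$ has the product Lusin property.*

(b) *For every law of $(X,Y)$ satisfying* (K1) *or* (K2), *property* (N) *holds at $(x,x)$ for $\mu$-almost every $x$.*

(c) *The same is true for every law with $X$ uniform on $[0,1]^d$.*

PROOF. By Theorem 4, only (c) $\Rightarrow$ (a) remains. Assume (c) and $|h|\le1$. For a probability measure $P$ put

$$\Psi_1(P)=\iint h\,dP\,dP,\qquad\Psi_2(P)=\operatorname{Var}_P\Big(\int h(\cdot,y)P(dy)\Big).$$

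At $(x,x)$ we have $m=\Psi_1(P_x)$ and $\rho_n^2=4v_n\Psi_2(P_x)$. Comparing (N) with Lemma 2.3 shows that, for every law with uniform $X$ and almost every $x$,

$$\theta_n\to\Psi_1(P_x),\qquad\sigma_n^2/(4v_n)\to\Psi_2(P_x).\tag{4.1}$$

*Step 1: a uniform version of* (4.1). Let $\gamma$ be a probability measure on $\mathbb R^q\times\mathbb R^q$. Let $\lambda$ be the product of $\gamma$ and the uniform law, on $\Omega=\mathbb R^q\times\mathbb R^q\times[0,1]$. Call a Borel subset of $\Omega$ *positive* if it has positive $\lambda$-measure. Let $P_\omega^t$ put masses $t$ and $1-t$ at the first two coordinates $y_1(\omega)$ and $y_2(\omega)$ of $\omega$. Let $P_E^t$ be its average under $\lambda(\cdot\mid E)$.

Fix $t\in[0,1]$, $\Psi\in\{\Psi_1,\Psi_2\}$ and $0<\eta<1$. We claim that every positive set $E_0$ contains a positive set $E$ such that

$$|\Psi(P_{E'}^t)-\Psi(P_\omega^t)|\le\eta\quad\text{for all }\omega\in E\text{ and all positive }E'\subset E.\tag{4.2}$$

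Shrink $E_0$ so that $|\Psi(P_\omega^t)-c|\le\eta/3$ on $E_0$, for some constant $c$. Call a positive set $A$ *bad* if $|\Psi(P_A^t)-c|>2\eta/3$. Suppose the claim fails. Then every positive subset of $E_0$ contains a bad set. By exhaustion, it is a countable disjoint union of bad sets, up to a null set. So there are successively finer countable partitions $\mathcal A_1,\mathcal A_2,\dots$ of $E_0$, modulo null sets, such that the cells of $\mathcal A_i$ are bad and have diameter at most $2^{-i}$.

We copy these partitions onto $[0,1]$. At level 1, divide $[0,1]$ into intervals labeled by the cells $A\in\mathcal A_1$, with lengths $\lambda(A\mid E_0)$. Given level $i$, choose $n_i>n_{i-1}$ so large that, for $x\in[0,1]^d$ outside a set of measure $2^{-i}$, the ball $B(x,a_{n_i})$ lies in $I\times[0,1]^{d-1}$ for a single interval $I$ of level $i$. Cut each interval of level $i$ into *pieces* of length at most $2^{-i}a_{n_i}$, which keep its label. Divide a piece with label $A$ into intervals of level $i+1$, one for each cell $A'\in\mathcal A_{i+1}$ inside $A$, with label $A'$ and relative length $\lambda(A'\mid A)$.

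For almost every $u\in[0,1]$, the closures of the labels of $u$ shrink to a point $T(u)\in\Omega$. By the choice of lengths, $T$ maps the uniform law on a piece with label $A$ to $\lambda(\cdot\mid A)$. In particular, $T(u)\in E_0$ almost everywhere. Let $X$ be uniform, and let $P_x=P^t_{T(u)}$, where $u$ is the first coordinate of $x$.

By the Borel–Cantelli lemma, for almost every $x$ and all large $i$, the ball $B(x,a_{n_i})$ lies over one interval of level $i$. Let $A_i$ be its label. With $n=n_i$ and $w=w_1$, put

$$Q^{(e)}=\int w^e(z)P_z\,dz\Big/\int w^e(z)\,dz,\qquad e=1,2.$$

Replace $w^e$ by its average, in the first coordinate, over each piece. This turns $Q^{(e)}$ into exactly $P_{A_i}^t$. It changes the normalized weight by $o(1)$ in $L^1$: indeed, the pieces have length $o(a_{n_i})$, averaging is an $L^1$ contraction, and $K^e$ can be approximated in $L^1$ by continuous functions of compact support. So $Q^{(e)}-P_{A_i}^t\to0$ in total variation. Now

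$$\theta_n=\iint h\,dQ^{(1)}dQ^{(1)},\qquad\frac{\sigma_n^2}{4v_n}=\int\Big[\int h(y,y')Q^{(1)}(dy')-\theta_n\Big]^2Q^{(2)}(dy).$$

Thus (4.1) gives $\Psi(P_{A_i}^t)\to\Psi(P_x)$. The limit is within $\eta/3$ of $c$, while each $A_i$ is bad. This contradiction proves the claim.

*Step 2: near constancy on a product.* Let $S$ be a Borel set with $\gamma(S)>0$. Property (4.2) passes to subsets. We may therefore choose a positive $E\subset S\times[0,1]$ on which it holds for both functionals and for $t=0,\frac12,1$. Fix $\omega_0\in E$, and put $c=h(y_1(\omega_0),y_2(\omega_0))$.

For probability measures $\lambda_1,\lambda_2$ on $\mathbb R^q$, write $\bar\lambda=(\lambda_1+\lambda_2)/2$ and $e_j=\int h(\cdot,y)\lambda_j(dy)$. Direct calculation gives

$$\int e_2\,d\lambda_1=2\Psi_1(\bar\lambda)-\tfrac12\Psi_1(\lambda_1)-\tfrac12\Psi_1(\lambda_2),\qquad\operatorname{Var}_{\lambda_1}e_1=\Psi_2(\lambda_1),$$

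$$\sum_{j=1}^2\operatorname{Var}_{\lambda_j}(e_1+e_2)=8\Psi_2(\bar\lambda)-\tfrac12[\Psi_1(\lambda_1)-\Psi_1(\lambda_2)]^2.$$

For the point masses at $y_1(\omega_0)$ and $y_2(\omega_0)$, the three left sides are $c$, $0$ and $0$. By (4.2), they are within $C\eta$ of these values when $\lambda_1=P_{E'}^1$ and $\lambda_2=P_{E'}^0$. Here $C$ is an absolute constant. Hence $\int(e_2-c)^2d\lambda_1\le C\eta$.

Put $J(\omega,\omega')=h(y_1(\omega),y_2(\omega'))-c$. It follows that

$$\Big|\int_{E_1\times E'}J\,d\lambda^2\Big|\le C\eta^{1/2}\lambda(E')^2\quad\text{whenever }E_1\subset E'\subset E.$$

Let $E_1,E_2\subset E$ be disjoint and of equal measure. Take $E'=E_1$ and $E'=E_1\cup E_2$, and subtract. We find that the means of $J$ over $E_1\times E_1$ and $E_1\times E_2$ are at most $C\eta^{1/2}$ in absolute value.

The measure $\lambda(\cdot\mid E)$ is atomless, so it has a generating sequence of successively finer partitions into sets of equal measure. Martingale convergence now gives

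$$|J|\le C\eta^{1/2}\quad\text{almost everywhere on }E\times E.\tag{4.3}$$

*Step 3: the Lusin property.* Fix $\nu$ and $\varepsilon>0$. Let $\Gamma$ be the weakly compact set of probability measures on $\mathbb R^q\times\mathbb R^q$ with both marginals $\nu$. Call a Borel rectangle *flat*, with value $c$, if $|h-c|\le\varepsilon$ holds $\nu^2$-almost everywhere on it.

Let $\gamma\in\Gamma$ and $\gamma(S)>0$. Apply Step 2 with $C\eta^{1/2}\le\varepsilon$. Let $B_j$ be the set where the $\nu$-density of the law of $y_j$ under $\lambda(\cdot\mid E)$ is positive. By (4.3), $B_1\times B_2$ is flat, with a value which $h$ takes on $S$. Moreover, $\gamma(S\cap(B_1\times B_2))>0$. This has two consequences.

First, on a flat rectangle with value $c$ we have $|h-c|\le2\varepsilon$ almost everywhere for every $\gamma\in\Gamma$. Otherwise take $S$ to be the exceptional set. We would obtain a second flat rectangle, of positive $\nu^2$-measure and contained in the first up to a null set, with a value more than $2\varepsilon$ from $c$. That is impossible.

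Second, by exhaustion, each $\gamma\in\Gamma$ is carried by countably many flat rectangles. So $\gamma(V)>1-\varepsilon$ for some finite union $V$ of them. The map $\gamma\mapsto\gamma(V)$ is weakly continuous on $\Gamma$, because the indicators of the sides can be approximated in $L^1(\nu)$ by continuous functions with values in $[0,1]$. By compactness, a single finite union $V$ serves for all $\gamma\in\Gamma$.

Let $g$ be zero off $V$, and on $V$ let it be the value of the first rectangle containing the point. Then $\sup_{\gamma\in\Gamma}\int|h-g|\,d\gamma\le3\varepsilon$. By (A4), there is $\varphi\ge0$ with $\int\varphi\,d\nu\le4\varepsilon$ and

$$|h-g|(y,y')\le\varphi(y)+\varphi(y')\quad\text{for all }y,y'.$$

We finish as in Theorem 6 of Vershik, Zatitskiy and Petrov (2014). Taking $\varepsilon=2^{-i}$ gives functions $g^{(i)}$ and $\varphi_i$, with $\varphi_i\to0$ $\nu$-almost everywhere. By the theorems of Egorov and Lusin, there are compact sets $A$, with $\nu(A)$ arbitrarily near 1, on which $\varphi_i\to0$ uniformly and the indicators of all sides of the rectangles used are continuous. On $A^2$, the function $h$ is then a uniform limit of the continuous functions $g^{(i)}$. □

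**5. Examples.** The first example makes the threshold of Section 3 explicit. The others have $k=2$.

EXAMPLE 5.1. Let $K\ge0$ and $a_n=n^{-1/(d+4)}$, the usual choice under squared loss. Then $\delta_n$ is bounded exactly when

$$p\ge2+d(k-s)/2.$$

For $d=1$ and $k=2$, two moments of $h$ suffice at almost every point $(x_1,x_2)$. At almost every nondegenerate point $(x,x)$, a moment of order $5/2$ suffices, and no lower order does in general.

EXAMPLE 5.2. For $h=\frac12(y_1-y_2)^2$ we have $m(x,x)=\operatorname{Var}(Y\mid X=x)$. Theorem 4 applies with $F(y)=1+y^2$. So $\mathbb EY^4<\infty$ alone gives (N) at $(x,x)$ for $\mu$-almost every $x$, with

$$\rho_n^2=v_n\operatorname{Var}\big([Y-\mathbb E(Y\mid X=x)]^2\mid X=x\big).$$

Under (K1), the regressor may be discrete, singular or a mixture. For $h=y_1y_2$, the condition $\mathbb EY^2<\infty$ is enough.

EXAMPLE 5.3. For bivariate $Y$, the kernel $h=\operatorname{sgn}(y_{11}-y_{21})\operatorname{sgn}(y_{12}-y_{22})$ gives conditional Kendall's tau. Theorem 4(ii) gives (N) at almost every $(x,x)$ for which the margins of $P_x$ have no atoms. As for any bounded $h$, Lemma 3.1 and (2.3) give $D_n=O(N_n^{-1/2})$ at every admissible nondegenerate point.

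EXAMPLE 5.4. Take the Wilcoxon kernel $h=\operatorname{sgn}(y_1+y_2)$ and the window kernel $K$. Let $X$ be uniform on $[0,1]$, and let $Y=\epsilon X$ with an independent symmetric random sign $\epsilon$. At $(x,x)$, $0<x<1$, we have $\theta_n=m(x,x)=0$, so there is no bias.

The law of $Y$ given $|X-x|\le a_n$ is continuous and symmetric, whence $\sigma_n^2=\frac43v_n$. But $P_x$ is carried by $\pm x$, and (2.1) gives $\rho_n^2=v_n$. Thus $u_n$ is consistent and asymptotically normal, while the variance formula fails at every interior point of the diagonal. By Lemma 2.3, $(u_n-\theta_n)/\hat\sigma_n$ still converges to $\mathcal N(0,1)$.

## APPENDIX

Four known results were used above.

*Hoeffding's decomposition.* Let $V$ be a $U$-statistic of degree $k$ with a kernel $\psi\in L^p$, $1\le p\le2$, not necessarily symmetric. Put $\psi_A=\mathbb E[\psi\mid Z_j,\,j\in A]$. Then $V=\mathbb E\psi+\sum_{A\ne\emptyset}V_A$, where $V_A$ is the $U$-statistic with the completely degenerate kernel $\sum_{B\subset A}(-1)^{|A\setminus B|}\psi_B$, and

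$$\mathbb E|V_A|^p\le C_k\,n^{(1-p)|A|}\,\mathbb E|\psi_A|^p.\tag{A1}$$

To see this, split the sum according to the order of the indices. Then apply $|A|$ times the inequality $\mathbb E|\sum_id_i|^p\le2\sum_i\mathbb E|d_i|^p$ for martingale differences, due to von Bahr and Esseen (1965).

*Differentiation.* Let $\nu$ be a finite Borel measure on a Euclidean space, and let $G\in L^1(\nu)$. For $\nu$-almost every $x$ and every $b\ge1$,

$$\lim_{t\to0}\ \sup_S\frac1{\nu(S)}\int_S|G-G(x)|\,d\nu=0,\tag{A2}$$

where $S$ runs over the convex Borel sets with $B(x,t)\subset S\subset B(x,bt)$. We call such an $x$ a $\nu$-Lebesgue point of $G$. The result rests on the covering theorem of Morse (1947); see Loeb and Talvila (2001), Sections 2–4. No doubling condition is needed. The fact that $\liminf_{t\to0}t^{-d}\mu(B(x,t))>0$ for $\mu$-almost every $x$ is recalled in the Appendix of Stute (1991).

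*Normal approximation.* Let $W=\sum_i\eta(Z_i)$ have mean 0 and variance 1. Let $\Delta$ be a sum of square-integrable functions, each depending on at most $k$ of $Z_1,\dots,Z_n$. Put $\Delta_i=\mathbb E[\Delta\mid Z_l,\,l\ne i]$. Theorem 2.1 of Chen and Shao (2007) bounds the Kolmogorov distance of $W+\Delta$ from $\mathcal N(0,1)$ by

$$6.1\,n\mathbb E\ell(\eta)+\mathbb E|W\Delta|+\sum_i\mathbb E|\eta(Z_i)(\Delta-\Delta_i)|.$$

Orthogonality of the Hoeffding components gives $\sum_i\mathbb E(\Delta-\Delta_i)^2\le k\mathbb E\Delta^2$. Hence

$$\sup_t|\mathbb P(W+\Delta\le t)-\Phi(t)|\le6.1\,n\mathbb E\ell(\eta)+(1+\sqrt k)\|\Delta\|_2.\tag{A3}$$

*Duality.* Let $G\ge0$ be a bounded Borel function on $\mathbb R^q\times\mathbb R^q$, and let $\Gamma$ be the set of probability measures with both marginals $\nu$. By Kellerer (1984),

$$\sup_{\gamma\in\Gamma}\int G\,d\gamma=\inf\int(\varphi_1+\varphi_2)\,d\nu,\tag{A4}$$

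the infimum being over integrable Borel functions with $G(y,y')\le\varphi_1(y)+\varphi_2(y')$ for all $y,y'$. Since $G\ge0$, both functions can be made nonnegative by adding opposite constants.
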